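# Cuts and Markov Combinations: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Massa and Lauritzen stated that four conditions are equivalent, each describing when the lower and upper Markov combinations of two statistical models agree. This paper derives the equivalence of the first three from a single marginalization formula. The fourth follows from them but is strictly weaker, so the result is false as printed. It becomes equivalent to the others when its cut is required in the lower instead of the upper combination, and the same argument proves this. The models are arbitrary families of densities with respect to a fixed product of $\sigma$-finite measures. Densities may vanish, a cut being understood as closure under those exchanges of marginals which are defined.

*2020 Mathematics Subject Classification.* Primary 62H99; Secondary 62H22.

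*Key words and phrases.* cut; lower Markov combination; marginal replacement; meta-consistent families; upper Markov combination.

## 1. Introduction

Suppose that two studies have produced models for overlapping sets of variables. A joint model can be assembled cautiously, by joining only those pairs of distributions which agree on the overlap. It can also be assembled liberally, by letting either member of a pair supply the distribution of the shared variables. These are the lower and upper Markov combinations of Massa and Lauritzen [**6**]. Their central result, Proposition 4.9, concerns when the choice is immaterial, and asserts the equivalence of four conditions.

The ingredients used here are known. [**2**] introduce the Markov combination, characterize it by its two marginals and conditional independence, and extend it to families. Cuts are treated in [**1**], and the composition of inconsistent distributions in [**4**]. The product of a marginal with two conditionals appears in [**6**, Proposition 4.14], and the proof of Proposition 4.9 there computes its marginals in a special case. [**3**] use this product for Bayesian model building and call the underlying operation *marginal replacement*. [**5**, Section 2.4] compute its marginals for discrete models, and [**7**] study the combinations of Gaussian models. We know of no proof of Proposition 4.9 other than the original one, and of no earlier correction.

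The original proof is elementary. It goes through a cycle of three separately argued implications, supported by preliminary propositions, and adds a further step for the fourth condition. We replace all of this by one observation. For meta-consistent models, the upper combination and the closure of the lower combination under marginal replacement have the same two marginal families, namely the closures of the original models. Each condition then says that these closures add nothing. No earlier result is used in the proof.

One implication cannot be recovered, because it is false: the fourth condition as printed does not imply the others. We prove all the remaining implications, repair the fourth condition, and determine what the printed version means.

Section 2 gives two examples, the second being the counterexample. Section 3 fixes notation and defines consistency and cuts. Section 4 contains the theorem and its proof. Section 5 shows that the correction also matters for Gaussian graphical models, and Section 6 concludes.

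## 2. Motivating examples

Let $X,Y,Z$ be independent normal variables with unit variances and means $a,b,c\in\{0,1\}$, and identify a distribution with its vector of means. One study concerns $(X,Y)$ and the other $(Y,Z)$. From a pair $(a,b)$, $(b',c)$, the lower combination forms $(a,b,c)$ provided that $b=b'$. The upper combination forms both $(a,b,c)$ and $(a,b',c)$ in every case. The variable $Y$ is a cut in a family if the mean $b$ of any member can be changed to any value of $b$ occurring in the family without leaving the family.

**Example 2.1.** [No restrictions] If each study allows all four pairs of means, then $Y$ is a cut in both models, and both combinations consist of all eight triples. □

**Example 2.2.** [A cut in the upper combination only] Let
$$\mathcal F=\{(a,b):a\le b\},\qquad \mathcal G=\{(b,c):b\le c\}.$$
Both models allow both values of $b$. The lower combination consists of the four triples with $a\le b\le c$.

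Since $\mathcal G$ allows both values of $c$ and $\mathcal F$ both values of $a$, the upper combination consists of the triples with $a\le b$ or $b\le c$. These are all eight triples, because $a>b>c$ is impossible. Hence $Y$ is a cut in the upper combination.

However, $Y$ is a cut in neither model. Changing $b$ takes $(1,1)\in\mathcal F$ to $(1,0)\notin\mathcal F$, and takes $(0,0)\in\mathcal G$ to $(1,0)\notin\mathcal G$. □

## 3. Consistency and cuts

Let $A$ and $B$ be finite sets of variables and put $C=A\cap B$. Each variable $v$ carries a fixed $\sigma$-finite measure $\mu_v$. A distribution over a set $D$ of variables is a probability density for $Y_D$ with respect to $\otimes_{v\in D}\mu_v$. Densities which agree almost everywhere are identified.

We write $p_E$ for the marginal of $p$ over $E$, and $\mathcal P^{\downarrow E}=\{p_E:p\in\mathcal P\}$. If $p$ is a distribution over $D\supseteq C$, its conditional $p_{D|C}$ equals $p/p_C$ where $p_C>0$ and zero elsewhere, so that $p=p_C\cdot p_{D|C}$. For distributions $m,n$ over $C$, we write $m\ll n$ if $m$ vanishes almost everywhere on $\{n=0\}$.

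Throughout, $\mathcal F$ is a family of distributions over $A$ and $\mathcal G$ a family over $B$. The following notions are from [**2, 6**].

**Definition 3.1.** Distributions $f$ over $A$ and $g$ over $B$ are *consistent* if $f_C=g_C$. The families are *meta-consistent* if $\mathcal F^{\downarrow C}=\mathcal G^{\downarrow C}$. They are *quasi-consistent* if each $f\in\mathcal F$ has $f_C\ll g_C$ for some $g\in\mathcal G$, and each $g\in\mathcal G$ has $g_C\ll f_C$ for some $f\in\mathcal F$.

Meta-consistency clearly implies quasi-consistency. When $m\ll p_C$, replacing the marginal of $p$ by $m$ gives the distribution
$$m\triangleright p=m\cdot p_{D|C}.$$

**Definition 3.2.** The *closure* of a family $\mathcal P$ over $D\supseteq C$ is
$$\widehat{\mathcal P}=\{m\triangleright p:\ p\in\mathcal P,\ m\in\mathcal P^{\downarrow C},\ m\ll p_C\}.$$
It contains $\mathcal P$, since $p_C\triangleright p=p$. We say that $Y_C$ is a *cut* for $\mathcal P$ if $\widehat{\mathcal P}=\mathcal P$.

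This is [**6**, Definition 4.6], with the proviso $m\ll p_C$ made explicit so that the product is a distribution. The proviso is automatic for positive densities. In general it gives exactly the notion of cut described by [**6**, Corollary 4.1]; see Corollary 4.1 below.

## 4. Markov combinations

### 4.1. Combination of distributions

Let $f,g,m$ be distributions over $A,B,C$ respectively, with $m\ll f_C$ and $m\ll g_C$. Put
$$[f,m,g]=f_{A|C}\cdot m\cdot g_{B|C}.$$
The usual operations are special cases.

**Definition 4.1.** The *right composition* is $f\triangleright g=[f,f_C,g]$, defined when $f_C\ll g_C$. The *left composition* is $f\triangleleft g=[f,g_C,g]$, defined when $g_C\ll f_C$. For a consistent pair they coincide and give the *Markov combination* $f\star g$.

We need only the following standard calculation.

**Proposition 4.1.** *The product $h=[f,m,g]$ is a distribution over $A\cup B$ with*
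$$h_A=m\triangleright f,\qquad h_B=m\triangleright g,\qquad h_C=m,\qquad h=h_A\star h_B. \tag{4.1}$$

**Proof.** Almost everywhere on $\{m>0\}$, the two conditionals integrate to one over $y_{A\setminus C}$ and $y_{B\setminus C}$ respectively. This gives the three marginals there, and $h_Ah_B/m=h$. On $\{m=0\}$ all terms in (4.1) vanish. □

### 4.2. Combination of families

**Definition 4.2.** The *lower Markov combination* $\mathcal L=\mathcal F\,\underline\star\,\mathcal G$ consists of all $f\star g$ with $f\in\mathcal F$ and $g\in\mathcal G$ consistent. The *upper Markov combination* $\mathcal U=\mathcal F\,\overline\star\,\mathcal G$ consists of all defined compositions $f\triangleright g$ and $f\triangleleft g$ with $f\in\mathcal F$ and $g\in\mathcal G$.

By (4.1), $f\star g$ has marginals $f$ and $g$, and every product $h=[f,m,g]$ is the Markov combination of its own marginals. Hence, for any such product,
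$$h\in\mathcal L\iff h_A\in\mathcal F\ \text{ and }\ h_B\in\mathcal G. \tag{4.2}$$

Conditions (i)–(iv) below are those of [**6**, Proposition 4.9], and (iv′) is the repaired form of (iv).

- **(i)** The families are quasi-consistent and $\mathcal L=\mathcal U$.
- **(ii)** $\mathcal U^{\downarrow A}=\mathcal F$ and $\mathcal U^{\downarrow B}=\mathcal G$.
- **(iii)** The families are meta-consistent and $Y_C$ is a cut for each of them.
- **(iv)** The families are meta-consistent and $Y_C$ is a cut for $\mathcal U$.
- **(iv′)** The families are meta-consistent and $Y_C$ is a cut for $\mathcal L$.

**Theorem 4.1.** *For any families $\mathcal F$ and $\mathcal G$ of densities as in Section 3, with cuts as in Definition 3.2, conditions* (i), (ii), (iii) *and* (iv′) *are equivalent and imply* (iv). *Condition* (iv) *does not imply them, even for finite families of positive densities.*

**Proof.** Every condition entails meta-consistency. Under (ii), both $\mathcal F^{\downarrow C}$ and $\mathcal G^{\downarrow C}$ equal $\mathcal U^{\downarrow C}$. Under (i), quasi-consistency puts both inside $\mathcal U^{\downarrow C}=\mathcal L^{\downarrow C}=\mathcal F^{\downarrow C}\cap\mathcal G^{\downarrow C}$. We may therefore assume that $\mathcal F^{\downarrow C}=\mathcal G^{\downarrow C}=\mathcal M$, and then also $\mathcal L^{\downarrow C}=\mathcal M$.

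Let $(f,m,g)$ range over the triples in $\mathcal F\times\mathcal M\times\mathcal G$ with $m\ll f_C$ and $m\ll g_C$. By definition,
$$\mathcal U=\{[f,m,g]: m=f_C\text{ or }m=g_C\},\qquad \widehat{\mathcal L}=\{[f,m,g]:f_C=g_C\}.$$
Let $\mathcal H$ be either of these families; both contain $\mathcal L$. Any pair $(f,m)\in\mathcal F\times\mathcal M$ with $m\ll f_C$ occurs in $\mathcal H$: choose $g\in\mathcal G$ with $g_C=m$ for $\mathcal U$, and with $g_C=f_C$ for $\widehat{\mathcal L}$. So (4.1) and symmetry give
$$\mathcal H^{\downarrow A}=\widehat{\mathcal F},\qquad \mathcal H^{\downarrow B}=\widehat{\mathcal G}. \tag{4.3}$$
By (4.2), it follows that
$$\mathcal H=\mathcal L\iff \widehat{\mathcal F}=\mathcal F\ \text{ and }\ \widehat{\mathcal G}=\mathcal G. \tag{4.4}$$

The right-hand side of (4.4) is (iii), and by (4.3) it is also (ii). The left-hand side is (i) when $\mathcal H=\mathcal U$, and (iv′) when $\mathcal H=\widehat{\mathcal L}$. Finally, (i) and (iv′) together give (iv), while Example 2.2 satisfies (iv) but not (iii). □

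Condition (iv′) is related to the strong meta Markov property of [**2**]. That the lower combination has this property under (i)–(iii) is remarked in [**6**], after Definition 4.7.

Equation (4.3) shows where the argument for (iv) ⇒ (iii) in [**6**] breaks down. A cut in $\mathcal U$ passes to the marginal families of $\mathcal U$, but these are $\widehat{\mathcal F}$ and $\widehat{\mathcal G}$, which may be larger than $\mathcal F$ and $\mathcal G$. The next result is not needed for the theorem. It shows that (iv) and (iii) differ by a single word.

**Proposition 4.2.** *Let $\mathcal F$ and $\mathcal G$ be meta-consistent, with common marginal family $\mathcal M$. Consider the triples $(f,m,g)\in\mathcal F\times\mathcal M\times\mathcal G$ such that $m\ll f_C\ll g_C$ or $m\ll g_C\ll f_C$. Then* (iv) *holds if and only if every such triple satisfies*
$$m\triangleright f\in\mathcal F\quad\text{or}\quad m\triangleright g\in\mathcal G. \tag{4.5}$$
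*Condition* (iii) *holds if and only if the same is true with "and" in place of "or".*

**Proof.** Since $\mathcal U^{\downarrow C}=\mathcal M$, the closure $\widehat{\mathcal U}$ consists of the products $h=[f,m,g]$ formed from these triples. It suffices to show that such an $h$ lies in $\mathcal U$ exactly when (4.5) holds.

Every member of $\mathcal U$ has its $A$-marginal in $\mathcal F$ or its $B$-marginal in $\mathcal G$, so (4.5) is necessary by (4.1). Conversely, $h=(m\triangleright f)\triangleright g=f\triangleleft(m\triangleright g)$, so either alternative in (4.5) puts $h$ in $\mathcal U$.

The version with "and" clearly follows from (iii). It also implies (iii), because each $f\in\mathcal F$ can be paired with a consistent $g\in\mathcal G$, and conversely. □

**Corollary 4.1.** *Let $\mathcal F$ be any family over $A\supseteq C$ and let $\mathcal G=\mathcal F^{\downarrow C}$. Then $\mathcal L=\mathcal F$ and $\mathcal U=\widehat{\mathcal F}$, so $Y_C$ is a cut for $\mathcal F$ if and only if $\mathcal F\,\overline\star\,\mathcal F^{\downarrow C}=\mathcal F$. Condition* (iv) *always holds for this pair.*

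**Proof.** Here $B=C$ and $f\star f_C=f$, so $\mathcal L=\mathcal F$. By (4.3), $\mathcal U=\mathcal U^{\downarrow A}=\widehat{\mathcal F}$. As $m\triangleright g=m\in\mathcal G$, condition (4.5) is always met. □

The criterion for a cut in this corollary is [**6**, Corollary 4.1]. The last assertion shows that every family in which $Y_C$ is not a cut yields a counterexample to (iv) ⇒ (iii).

## 5. Gaussian graphical models

The distinction between (iv) and (iv′) already arises for a graph with three vertices. All Gaussian distributions in this section are centred and nonsingular.

**Example 5.1.** [A path and an edge] Let $\mathcal F$ be the graphical model of the path $2-1-3$, consisting of the Gaussian distributions whose concentration matrix $K$ has $k_{23}=0$. Let $\mathcal G$ consist of all Gaussian distributions of $(Y_2,Y_3)$, so that $C=\{2,3\}$.

Given $|r|<1$, choose $t$ with $|r|<t<1$. The correlations $\rho_{12}=t$, $\rho_{13}=r/t$ and $\rho_{23}=r$ define a member of $\mathcal F$, with arbitrary variances. Hence $\mathcal G=\mathcal F^{\downarrow C}$.

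The conditional distribution of $Y_1$ given $Y_C=y_C$ is normal, with mean $-(k_{12}y_2+k_{13}y_3)/k_{11}$ and variance $1/k_{11}$. Any $k_{11}>0$ and any real $k_{12},k_{13}$ occur in $\mathcal F$, since $K$ is positive definite for large $k_{22}$ and $k_{33}$. Thus $\widehat{\mathcal F}$ is the saturated Gaussian model.

By Corollary 4.1, the upper combination is saturated and (iv) holds. The lower combination is the strictly smaller model $\mathcal F$, so (i) fails. Compare [**6**, Example 5.4], where the upper combination is likewise found to be saturated. □

The application to collapsible graphs in [**6**, Proposition 5.1] starts from condition (iii), so it is not affected by the correction.

## 6. Conclusion

For meta-consistent families of densities, $\mathcal U$ and $\widehat{\mathcal L}$ both have the marginal families $\widehat{\mathcal F}$ and $\widehat{\mathcal G}$. Since membership of $\mathcal L$ can be read from the marginals, this gives all the valid implications in the proposition of Massa and Lauritzen at once. The remaining implication is false as printed, and holds once the cut in the fourth condition is placed in the lower combination.
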